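\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mmc}{m^{\mathrm{mc}}_{\cH}}
\newcommand{\mrel}{m^{\mathrm{rel}}_{\cH,g}}
\newcommand{\mlearn}{m^{\mathrm{learn}}_{\cH,g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Optimal Reduction from Multicalibration Uniform Convergence\\ to ERM Bounds for Infinitely Many Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rosenberg, Bhattacharjee, Fawaz and Jha converted distribution-specific sample complexities for Empirical Risk Minimization (ERM), one for each of finitely many groups, into a sample complexity for multicalibration uniform convergence. We determine the optimal form of this reduction and extend it to infinite group families of finite VC dimension. For ERM bounds with the usual inverse-square rate, our upper and lower bounds agree in every parameter up to universal constants, and the lower bounds apply to all estimators. For VC families of groups, the dependence on the accuracy is $\Theta(\epsilon^{-2}(\log^*(1/\epsilon))^2)$, already in VC dimension one. The reduction needs only a relative-error ERM guarantee at constant confidence, and we show that such a guarantee is necessary for every input distribution and predictor class. Finally, we show that the excess risk guarantee of any proper learner can replace the ERM bound, with a logarithmic loss in accuracy and a dimension term of lower order in $\epsilon$.
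\end{abstract}

\section{Introduction}

Predictions that inform decisions about people should mean the same thing in every part of the population. Multicalibration \cite{hkrr} expresses this requirement: among the members of a group who receive a given prediction, the average outcome should be close to that prediction. An auditor sees these averages only on a sample. It is therefore important to know how large the sample must be before all of them can be trusted at once.

Shabat, Cohen and Mansour \cite{scm} gave such bounds for finite predictor classes and for classes of finite graph dimension. Rosenberg et al.\ \cite{rbfj} turned their argument into a general reduction. Let $\cG$ be a family of groups of frequency at least $\gamma$, and let $\cY$ be the set of predictions. Consider the predictions that have frequency at least $\psi$ within a group. If $m_{\cH,g}$ is the ERM sample complexity of the class $\cH$ on the group $g$, their main theorem states that
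\begin{equation}\label{eq:old}
\mmc(\epsilon,\delta,\gamma,\psi)\le \max_{g\in\cG}\frac{2}{\gamma}\,
m_{\cH,g}\!\left(\frac{\psi\epsilon}{3},\frac{\delta}{4|\cG||\cY|}\right).
\end{equation}
The appeal of \eqref{eq:old} is that $m_{\cH,g}$ may depend on the distribution. It can thus be useful when the combinatorial dimensions of $\cH$ are enormous or infinite.

The reduction has three limitations. It says nothing about infinite group families, such as all age intervals or all halfspaces in the protected attributes. It has no matching lower bound, and sharp lower bounds are left as a research direction in \cite{rbfj}. Its input is also a uniform additive guarantee, which is more than a learning guarantee provides. This paper addresses all three. Our contributions are the following.

\begin{enumerate}
\item We prove a reduction for every group family of finite VC dimension (Theorem~\ref{thm:main}). It assumes nothing about $\cH$ beyond a relative-error guarantee on each group separately, at constant confidence.
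\item We show that this reduction is optimal in all parameters for inverse-square ERM bounds (Theorem~\ref{thm:tight}). In particular, passing from each group of a VC family to all of them costs a factor $\Theta((\log^*(1/\epsilon))^2)$, which no estimator avoids. We also prove a converse that holds for every input distribution and class (Theorem~\ref{thm:converse}).
\item We obtain multicalibration uniform convergence from the excess risk of an arbitrary proper learner (Theorem~\ref{thm:learn}). The dimension of $\cH$ then enters at the rate $\epsilon^{-1}\log(1/\epsilon)$ in place of $\epsilon^{-2}$.
\end{enumerate}

\section{Background}\label{sec:background}

Let $\cD$ be a distribution of pairs $(x,y)$ with $y\in[0,1]$. We write $P\phi$ for the mean of $\phi$ under $\cD$, and $P_N\phi$ for its mean over $N$ independent draws. Sets are identified with their indicators. A group $g\in\cG$ is a set of inputs. It has frequency $\gamma_g=Pg$ and conditional distribution $\cD_g$. Groups may overlap, and those with $\gamma_g<\gamma$ are discarded. All classes are taken to be countable, so that suprema are measurable.

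Predictions lie in a finite set $\cY\subset[0,1]$ with $|\cY|\ge2$. For $h\in\cH$ and $v\in\cY$, let $f_{h,v}(x)$ be the probability that $h$ predicts $v$ at $x$. For a deterministic predictor, the case treated in \cite{scm,rbfj}, this is the indicator of $h(x)=v$.

\begin{definition}[Calibration Error]
A \emph{category} is a pair $(g,v)$. It is \emph{interesting} for $h$ if $P(gf_{h,v})\ge\psi\gamma_g$. Its true and empirical calibration errors are
\[
c(h,g,v)=v-\frac{P(gf_{h,v}\,y)}{P(gf_{h,v})},\qquad
\hat c(h,g,v)=v-\frac{P_N(gf_{h,v}\,y)}{P_N(gf_{h,v})}.
\]
We let $\mmc(\epsilon,\delta,\gamma,\psi)$ be the least $N_0$ such that the following holds for every $N\ge N_0$. With probability at least $1-\delta$, for all $h$ and all its interesting categories, $\hat c$ is defined and $|c-\hat c|\le\epsilon$.
\end{definition}

\begin{definition}[Group Sample Complexities]\label{def:group}
Fix $g$ and $v$. Let $L(h)$ and $L_S(h)$ be the means of the loss $f_{h,v}$ under $\cD_g$ and over a sample $S\sim\cD_g^m$.
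\begin{itemize}
\item $m_{\cH,g}(\alpha,\delta)$ is the least $m_0\ge1$ such that, for each $v$ and each $m\ge m_0$, with probability at least $1-\delta$ all $h$ satisfy $|L_S(h)-L(h)|\le\alpha$.
\item $\mrel(\beta,\psi)$ is the least $m_0\ge1$ such that, for each $v$ and each $m\ge m_0$, with probability at least $49/50$ all $h$ with $L(h)\ge\psi$ satisfy $|L_S(h)-L(h)|\le\beta L(h)$.
\end{itemize}
\end{definition}

The proof of \eqref{eq:old} applies the first kind of guarantee to both losses $f_{h,v}$ and $yf_{h,v}$. We need only $f_{h,v}$, so our hypotheses do not involve the labels. The relative guarantee is weaker still:
\begin{equation}\label{eq:weaker}
\mrel(\beta,\psi)\le m_{\cH,g}(\psi\beta,1/50).
\end{equation}

Logarithms are natural. We put $\log^{(0)}t=t$ and $\log^{(k)}t=\max\{1,\log(\log^{(k-1)}t)\}$. The least $k\ge1$ with $\log^{(k)}t=1$ is $\log^*t$. The letter $C$ denotes a universal constant that may change between occurrences.

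\section{Relating Multicalibration and Group-wise ERM Bounds}\label{sec:main}

The predictor class enters our bound only through the cost of the hardest single group,
\[
M(\beta,\psi)=\sup_{g\in\cG}\frac{\mrel(\beta,\psi)}{\gamma_g}
\ \le\ \sup_{g\in\cG}\frac{m_{\cH,g}(\psi\beta,1/50)}{\gamma}.
\]

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1/2]$ and $\gamma,\psi\in(0,1]$. The following hold for every $\cD$ and $\cH$.
\begin{enumerate}
\item[(a)] If $\cG$ is finite, then
\[
\mmc(\epsilon,\delta,\gamma,\psi)\le
M\!\left(\frac{\epsilon}{C},\frac\psi2\right)+C\,\frac{\log(|\cG||\cY|/\delta)}{\gamma\psi\epsilon^2}.
\]
\item[(b)] If $\cG$ has VC dimension at most $d$, where $d\ge1$, then for every integer $k\ge1$,
\[
\mmc(\epsilon,\delta,\gamma,\psi)\le
M\!\left(\frac{\epsilon}{Ck},\frac\psi2\right)
+C\,\frac{d\log\frac{2}{\gamma\psi}+d\log^{(k)}\frac1\epsilon+\log\frac{|\cY|}{\delta}}{\gamma\psi\epsilon^2}.
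\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof Ideas:} We first show that a guarantee on a group passes to each fixed subset of that group, with fluctuations that shrink with the mass of the subset. We then approximate each group by $k$ increasingly accurate representatives and apply this fact to their successive differences. In ordinary chaining the cost of a link decreases with its size. Here the fluctuations decrease, but every link may incur the full ERM error, so we use as few links as possible. The covering numbers of a VC family allow the precision to be exponentiated at each step, which produces the iterated logarithm. The proof is in Appendix~\ref{app:main}.

\medskip
To compare with \eqref{eq:old}, suppose that $m_{\cH,g}(\alpha,\delta)=O((a+\log(1/\delta))/\alpha^2)$. Then \eqref{eq:old} divides $\log(|\cG||\cY|/\delta)$ by $\gamma\psi^2\epsilon^2$, and part (a) saves a factor $1/\psi$ on this term. Part (b) removes $|\cG|$ altogether. Its case $k=1$ corresponds to a union bound over one fine net of groups and gives the rate $\epsilon^{-2}\log(1/\epsilon)$. The choice $k=\log^*(1/\epsilon)$ gives $\epsilon^{-2}(\log^*(1/\epsilon))^2$.

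\subsection{Illustrative Examples}

We revisit the three scenarios of \cite{rbfj}.

\subsubsection{Scenario 1: VC Dimension}

Suppose that each class $\{f_{h,v}:h\in\cH\}$ has pseudo-dimension at most $d_\cH\ge1$. For deterministic predictors this is a VC dimension, and it is at most the graph dimension of $\cH$. Li, Long and Srinivasan \cite{lls} proved that $\mrel(\beta,\psi)=O(d_\cH\log(2/\psi)/(\psi\beta^2))$. Taking $k=2$ gives
\[
\mmc=O\!\left(\frac{d_\cH\log\frac2\psi+d\log\frac{2}{\gamma\psi}+d\log^{(2)}\frac1\epsilon+\log\frac{|\cY|}\delta}{\gamma\psi\epsilon^2}\right).
\]
The gain over the $\psi^{-2}$ of \cite{scm,rbfj} comes from \cite{lls}, and our reduction preserves it. In this scenario one can also apply \cite{lls} directly to the functions $gf_{h,v}$ and $gf_{h,v}y$, which needs no iterated logarithm. That route is unavailable in the next scenario.

\subsubsection{Scenario 2: Rademacher Complexity}

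Consider a class of scores $s$ whose Rademacher complexity on $m$ draws from each $\cD_g$ is at most $\sqrt{a/m}$. For kernel scores of norm at most $W$ with $K(x,x)\le1$, such as those of the RBF kernel, one can take $a=W^2$. A norm bound alone does not control the sign of a score, so we predict $1$ with probability $\frac12+s(x)$, clipped to $[0,1]$, and $0$ otherwise. Symmetrization, contraction and Markov's inequality give $m_{\cH,g}(\alpha,1/50)=O(1+a/\alpha^2)$. Hence
\[
\mmc=O\!\left(\frac{a}{\gamma\psi^2\epsilon^2}
+\frac{d\log\frac{2}{\gamma\psi}+d\log^{(2)}\frac1\epsilon+\log\frac1\delta}{\gamma\psi\epsilon^2}\right).
\]
This covers, for example, all halfspace groups in $d-1$ protected attributes, although the predictor class may have infinite pseudo-dimension.

\subsubsection{Scenario 3: Distribution-Specific Learners}

Knowledge of the distribution often yields a guarantee for one tailored algorithm, with no statement about the other predictors in the class. Such a guarantee can also be used.

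Fix $g$ and $v$, and consider examples $(x,z)$ with $x\sim\cD_g$ and $z\in\{0,1\}$, under the loss $|f_{h,v}(x)-z|$. Let $\mlearn(\alpha)$ be the least $m\ge1$ such that, for each $v$, some algorithm maps $m$ examples to a member of $\cH$ with expected excess risk at most $\alpha$, for every conditional law of $z$. The algorithm may be randomized and may know the distribution of $x$.

\begin{theorem}\label{thm:learn}
Let $d_\cH$ be as in Scenario 1, let $\beta,\psi\in(0,1]$, and put $\alpha=\psi\beta$. Then
\[
\mrel(\beta,\psi)\le 16\,\mlearn\!\left(\frac{\alpha}{C\log(2/\alpha)}\right)
+C\,\frac{d_\cH\log(2/\alpha)}{\alpha}+\frac{C}{\psi\beta^2}.
\]
\end{theorem}

This can be substituted into either part of Theorem~\ref{thm:main}. For a finite family it gives
\[
\mmc\le\max_{g\in\cG}\frac{16}{\gamma_g}\,\mlearn\!\left(\frac{\psi\epsilon}{C\log\frac{2}{\psi\epsilon}}\right)
+C\,\frac{d_\cH\log\frac{2}{\psi\epsilon}}{\gamma\psi\epsilon}
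+C\,\frac{\log(|\cG||\cY|/\delta)}{\gamma\psi\epsilon^2}.
\]
Some term beyond $\mlearn$ is needed. Under an atomless distribution, all modifications of one predictor on finitely many points have the same risk, yet they can fit any sample. The proof is in Appendix~\ref{app:learn}.

\section{Tightness}\label{sec:tight}

We assess Theorem~\ref{thm:main} through two questions. The proofs are in Appendix~\ref{app:lower}.

\medskip\noindent\textbf{Q1.} \emph{Can more be deduced from the same ERM bounds?}

A \emph{design} consists of an input distribution, a class $\cH$, and a family $\cG$ of groups of frequency at least $\gamma$. It is \emph{$a$-regular} if $m_{\cH,g}(\alpha,1/50)\le\lceil a/\alpha^2\rceil$ for all $g\in\cG$ and $\alpha>0$.

\begin{theorem}\label{thm:tight}
Fix $\cY$ and integers $n_\cG,d\ge1$. Let $a\ge10^6$, $\epsilon\le10^{-5}$, $\gamma\le1/2$ and $\delta,\psi\le1/200$. Consider the supremum of $\mmc(\epsilon,\delta,\gamma,\psi)$ over $a$-regular designs and all label distributions.
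\begin{enumerate}
\item[(a)] Under the constraint $|\cG|\le n_\cG$, it is
\[
\Theta\!\left(\frac{1}{\gamma\psi\epsilon^2}\left[\frac a\psi+\log\frac{n_\cG|\cY|}{\delta}\right]\right).
\]
\item[(b)] Under the constraint that $\cG$ has VC dimension at most $d$, it is
\[
\Theta\!\left(\frac{1}{\gamma\psi\epsilon^2}\left[\min_{k\ge1}\left\{\frac{ak^2}{\psi}+d\log^{(k)}\frac1\epsilon\right\}
+d\log\frac1{\gamma\psi}+\log\frac{|\cY|}{\delta}\right]\right).
\]
\end{enumerate}
The implied constants are universal. The lower bounds remain true when $\hat c$ is replaced by any estimator, even one that knows the design.
\end{theorem}

Thus the answer is no. With the other parameters fixed, the rate in (b) is $\Theta(\epsilon^{-2}(\log^*(1/\epsilon))^2)$ as $\epsilon\to0$, even for $d=1$. This is so although the predictors converge at the rate $\epsilon^{-2}$ on each group, and the group frequencies converge uniformly at that rate too.

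The theorem also shows that the term $a/\psi^2$ cannot be improved from an additive ERM bound alone. This is why Theorem~\ref{thm:main} takes a relative bound as its input.

\medskip\noindent\textbf{Q2.} \emph{Is the relative ERM bound necessary on an individual design?}

\begin{theorem}\label{thm:converse}
Take any design, and let the labels be fair coins independent of the inputs. For $\epsilon\le10^{-6}$,
\[
M(10^6\epsilon,\psi)\le\max\left\{\mmc(\epsilon,1/50,\gamma,\psi),\ \lceil 1/(\gamma\psi\epsilon)\rceil\right\}.
\]
\end{theorem}

For worst-case labels, $M$ therefore bounds the sample complexity of each design from both sides. The two sides differ by the additive terms, by constant rescalings of $\epsilon$ and $\psi$, and, for VC families, by the factor $k$, which Theorem~\ref{thm:tight} shows cannot be removed.

\section{Related Work}

\subsection{ERM Learning}

Relative-error bounds for VC classes are due in their optimal form to Li et al.\ \cite{lls}. Gin\'e and Koltchinskii \cite{gk} developed the use of Talagrand's inequality for normalized empirical processes, on which Lemma~\ref{lem:link} draws. Chain rules for composite classes were proved by Maurer \cite{maurer} and by Chu and Raginsky \cite{cr}. They involve a parameter that controls the increments of the outer class, and group-wise ERM bounds do not supply one.

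Learning under a fixed distribution goes back to Benedek and Itai \cite{bi}. For deterministic predictors, a bound like Theorem~\ref{thm:learn} can also be approached by combining Fano's inequality, in the manner of \cite{mn}, with Dudley's entropy integral. Our proof by iterated posterior means covers randomized predictors as well. Its use of mutual information to bound a correlation follows Russo and Zou \cite{rz}.

\subsection{Multicalibration Error}

The closest works are \cite{rbfj} and \cite{scm}, both for finitely many groups. Shabat et al.\ obtained the dependence $1/\psi$ for finite predictor classes. They also proved the lower bound $\Omega(\log(1/\delta)/(\gamma\psi\epsilon^2))$, which is one term of Theorem~\ref{thm:tight}. Futami and Fujisawa \cite{ff} allow rich subgroup classes. They bound the deviation of a fixed predictor through the Rademacher complexity of the subgroups and derive algorithm-dependent guarantees. Collina et al.\ \cite{clnr} and Okoroafor \cite{oko} study the sample complexity of producing a multicalibrated predictor, a different task from estimating the errors of all predictors in a class.

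\subsection{Other Fairness Notions}

VC families of groups appear in subgroup fairness \cite{knrw} and in multi-group learning \cite{th}. Balsubramani et al.\ \cite{bdfm} proved uniform convergence of empirical conditional probabilities. The uniform convergence bounds in these works assume finite VC dimension for both classes involved. Theorem~\ref{thm:main} assumes it only for the groups.

\section{Conclusion and Future Work}

We have determined what inverse-square ERM bounds on individual groups imply about multicalibration, both for finite group families and for VC families. Two questions remain. One is whether the logarithmic loss in accuracy in Theorem~\ref{thm:learn} is necessary. The other is which natural predictor classes of infinite dimension avoid the iterated logarithm.

\appendix

\section{Proof of Main Theorem}\label{app:main}

Throughout the appendices, $p=\gamma\psi$ and the $\sigma_i$ are independent uniform signs. We use the following standard results.

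\begin{description}
\item[F1] (Symmetrization and contraction \cite{lt}.) We have $\E\sup_\phi|P_n\phi-P\phi|\le\frac2n\E\sup_\phi|\sum_i\sigma_i\phi(x_i,y_i)|$, and likewise without absolute values. The right side does not increase if each summand is multiplied by a number in $[-1,1]$ that depends on neither $\phi$ nor the signs. Without absolute values, it also does not increase if every $\phi$ is composed with a fixed $1$-Lipschitz function.
\item[F2] (Hoffmann-J{\o}rgensen \cite[Proposition 6.8]{lt}.) Let the $X_i$ be independent symmetric random vectors with $\|X_i\|\le U$. If $\Pr[\|\sum_iX_i\|>t]\le1/24$, then $\E\|\sum_iX_i\|\le6t+6U$.
\item[F3] (Talagrand's inequality \cite{bousquet}.) Let $Z=\sup_\phi|P_n\phi-P\phi|$, where $|\phi|\le U$ and $P\phi^2\le V$ for all $\phi$. With probability at least $1-e^{-t}$, we have $Z\le C(\E Z+\sqrt{Vt/n}+Ut/n)$.
\item[F4] (Haussler \cite{haussler}.) Let $\cF$ be a $[0,1]$-valued class of pseudo-dimension at most $d$, where $d\ge1$, and let $\alpha\in(0,1]$. Then $\cF$ contains an $\alpha$-net in $L_1(P)$ of size at most $\exp(Cd\log(2/\alpha))$.
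\item[F5] (Li, Long and Srinivasan \cite{lls}.) For the same $\cF$, let $\alpha,\beta\in(0,1]$ and $n\ge C(d\log\frac2\alpha+\log\frac1\delta)/(\alpha\beta^2)$. With probability at least $1-\delta$, all $f\in\cF$ satisfy $|P_nf-Pf|\le\beta\max\{Pf,\alpha\}$.
\end{description}

The first lemma transfers a guarantee from a group to a subset of it. It also introduces the labels and raises the confidence.

\begin{lemma}\label{lem:link}
Suppose that $N\gamma_g\ge\mrel(\beta,\psi/2)$. Fix $v\in\cY$, a set $B\subseteq g$, a multiplier $\xi\in\{1,y\}$ and $t\ge1$. With probability at least $1-e^{-t}$, every $f=f_{h,v}$ with $P(gf)\ge\psi\gamma_g/2$ satisfies
\[
|(P_N-P)(Bf\xi)|\le C_1P(gf)\left(\beta+\sqrt{\frac{t}{Np}\min\Big\{1,\frac{PB}{p}\Big\}}+\frac{t}{Np}\right),
\]
where $C_1$ is a universal constant.
\end{lemma}

\begin{proof}
Let $\phi$ range over the functions $f/P(gf)$ for these $f$. Each takes values in $[0,2/p]$ and has mean $1/\gamma_g$ under $\cD_g$. For draws $x_i$ from $\cD_g$, define
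\[
\Psi(n)=\E\sup_\phi\Big|\sum_{i\le n}\sigma_i\big(\phi(x_i)-1/\gamma_g\big)\Big|.
\]
This function is nondecreasing by Jensen's inequality, and it is subadditive.

Put $m=\lceil N\gamma_g\rceil\le2N\gamma_g$. Applying the hypothesis to two independent samples shows that, with probability at least $24/25$,
\[
\sup_\phi\Big|\sum_{i\le m}\big(\phi(x_i)-\phi(x_i')\big)\Big|\le 2m\beta/\gamma_g\le4N\beta .
\]
The summands are symmetric, so by F2 the left side has mean at most $24N\beta+12/p$. Inserting signs and applying Jensen's inequality to the second sample gives $\Psi(m)\le24N\beta+12/p$.

Let $N_g$ be the number of the $N$ examples that fall in $g$. Since $\Psi(n)\le(1+n/m)\Psi(m)$, we have $\E\Psi(N_g)\le2\Psi(m)$. Now let $Z=\sup_\phi|(P_N-P)(B\phi\xi)|$. Symmetrize, write $\phi=(\phi-1/\gamma_g)+1/\gamma_g$, and use contraction to replace $B\xi$ by $g$ in the first part. This gives
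\[
N\,\E Z\le 4\Psi(m)+2\sqrt{N\,PB}\,/\gamma_g .
\]
Set $V=p^{-1}\min\{1,PB/p\}$. We have $PB/\gamma_g^2\le V$, because $PB\le\gamma_g$ and $\gamma_g\ge p$. We also have $P(B\phi^2)\le\min\{2/p,\,4PB/p^2\}\le4V$. The claim follows from F3.
\end{proof}

The second lemma joins $k$ such estimates. Let $s_0=1$ and $\frac14\ge s_1\ge\dots\ge s_k\ge0$. For $1\le j\le k$, let $\cG_j\subseteq\cG$ be a finite set in which every $g\in\cG$ has a representative $g_j$ with $P(g\triangle g_j)\le ps_j$. Put $g_0=\emptyset$, $\cG_0=\{\emptyset\}$ and
\[
t_j=\log(|\cG_{j-1}||\cG_j|)+j+\log(8|\cY|/\delta).
\]

\begin{lemma}\label{lem:chain}
There is a universal $\eta\in(0,1/4]$ with the following property. Suppose that
\begin{enumerate}
\item[(i)] $N\ge M(\eta\epsilon/k,\psi/2)$;
\item[(ii)] $\sum_{j=1}^k\big(\sqrt{s_{j-1}t_j/(Np)}+t_j/(Np)\big)\le\eta\epsilon$;
\item[(iii)] with probability at least $1-\delta/2$, all $g$ satisfy $(P+P_N)(g\triangle g_k)\le\eta p\epsilon$.
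\end{enumerate}
Then, with probability at least $1-\delta$, we have $|c-\hat c|\le\epsilon$ for all $h$ and all interesting categories.
\end{lemma}

\begin{proof}
For each $j$ and each pair in $\cG_{j-1}\times\cG_j$, consider the two set differences of the pair. Apply Lemma~\ref{lem:link} to each nonempty difference, inside the member of the pair that contains it. Do this for every $v$ and $\xi$, with $\beta=\eta\epsilon/k$ and $t=t_j$. The total failure probability is at most
\[
\sum_j4|\cY||\cG_{j-1}||\cG_j|e^{-t_j}\le\delta/2.
\]
Assume that all these estimates hold, together with the event in (iii).

Let $(g,v)$ be interesting for $h$, and write $f=f_{h,v}$. For $j\ge1$ we have $P(g\triangle g_j)\le p/4$, while $P(gf)\ge\psi\gamma_g\ge p$. Hence
\[
\tfrac34P(gf)\le P(g_jf)\le2P(gf),\qquad \gamma_{g_j}\le\tfrac54\gamma_g .
\]
In particular $P(g_jf)\ge\psi\gamma_{g_j}/2$, so the estimates inside $g_j$ apply to $f$. Decompose
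\[
g=\sum_{j=1}^k\big[(g_j\setminus g_{j-1})-(g_{j-1}\setminus g_j)\big]+(g-g_k).
\]
Each difference $B$ at level $j$ has $\min\{1,PB/p\}\le2s_{j-1}$. Summing the estimates gives, for both multipliers,
\[
|(P_N-P)(gf\xi)|\le\big(4(1+\sqrt2)C_1+1\big)\eta\epsilon\,P(gf)\le\tfrac\epsilon4P(gf),
\]
where we choose $\eta=1/(40C_1+4)$. Finally, let $\mu=P(gfy)/P(gf)\in[0,1]$. Then
\[
|c-\hat c|=\frac{|(P_N-P)(gf(y-\mu))|}{P_N(gf)}\le\frac{\epsilon/2}{1-\epsilon/4}\le\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), apply Lemma~\ref{lem:chain} with $k=1$, $s_1=0$ and $g_1=g$.

For (b), we may assume $k\le\log^*(1/\epsilon)$, since a larger $k$ only weakens the bound. Put $u_0=1$ and $u_j=\log^{(k-j)}(1/\epsilon)$ for $1\le j\le k$. Then
\[
u_1\ge1,\qquad \log u_1\le\log^{(k)}(1/\epsilon),\qquad
u_{j+1}=e^{u_j}\ge2u_j\ \ (1\le j<k),\qquad u_k=1/\epsilon .
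\]
Take $s_j=\eta/(4u_j^2)$ for $j\ge1$. By F4 we can choose $\cG_j$ with $\log|\cG_j|\le Cd(\log(2/p)+\log u_j)$. Let
\[
T=d\log(2/p)+d\log^{(k)}(1/\epsilon)+\log(8|\cY|/\delta).
\]
Since $j\le2u_{j-1}$, and $\log u_j=u_{j-1}$ for $j\ge2$, we get $t_j\le CTu_{j-1}$ for all $j\ge1$. The sum in (ii) is therefore at most
\[
C\sqrt{\frac{T}{Np}}\sum_{j=1}^ku_{j-1}^{-1/2}+\frac{CT}{Np}\sum_{j=1}^ku_{j-1}
\le C\sqrt{\frac T{Np}}+\frac{CT}{Np\epsilon}.
\]
This is at most $\eta\epsilon$ once $N$ is a sufficiently large multiple of $T/(p\epsilon^2)$.

For (iii), the symmetric differences of pairs of groups form a class of VC dimension $O(d)$, by Sauer's lemma. Apply F5 to it with $\beta=1$, $\alpha=\eta p\epsilon/4$ and confidence parameter $\delta/2$. The sample size needed is $O(T/(p\epsilon^2))$, because $\log(1/\epsilon)\le1/\epsilon$. As $P(g\triangle g_k)\le\alpha$, we obtain $(P+P_N)(g\triangle g_k)\le3\alpha\le\eta p\epsilon$. The first term of the stated bound gives (i), and Lemma~\ref{lem:chain} completes the proof.
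\end{proof}

\section{Proofs for Section~\ref{sec:tight}}\label{app:lower}

The upper bounds in Theorem~\ref{thm:tight} follow from Theorem~\ref{thm:main} and \eqref{eq:weaker}. For the lower bounds, call an estimator \emph{valid} for a design if, under every label distribution, with probability at least $1-\delta$ it is $\epsilon$-accurate for all predictors and interesting categories. It suffices to force each term of the bound by some design.

We use binary labels. A coin with mean $(1+b)/2$ has KL divergence at most $b^2$ from a fair coin. When a construction uses two prediction values, we call them $v_0$ and $v_1$.

\subsection{The Tree Design}

Fix a depth $k\ge1$ and put
\[
A=\frac{10^{-6}a}{d\psi},\qquad \kappa=\frac{Ap}{d},\qquad q_1=\lceil A\rceil,\qquad q_{j+1}=16^{q_j}.
\]
A \emph{node} at level $j\le k$ is a sequence $(T_1,\dots,T_{j-1})$ with $T_i\subseteq[q_i]$. It owns $q_j$ points, indexed by $[q_j]$, each of mass $\kappa/q_j^2$. Different nodes own different points.

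A \emph{branch} $(T_1,\dots,T_k)$ visits the $k$ nodes given by its proper prefixes. At its level-$j$ node it \emph{marks} the points indexed by $T_j$. The next node on a branch thus records which points were just marked.

Take $d$ disjoint copies of this tree, and add a point $o_0$ of mass $\gamma$ and a point $o_1$ of mass $2p$. Each choice of one branch in every copy defines a group and a predictor:
\begin{itemize}
\item the group consists of $o_0$, $o_1$ and all points of the visited nodes;
\item the predictor equals $v_1$ on $o_1$ and on the marked points, and $v_0$ elsewhere.
\end{itemize}

Over all copies, level $1$ has mass $Ap/q_1\le p$. Level $j\ge2$ has at most $4^{q_{j-1}}$ nodes per copy, so its mass is at most $Ap\,4^{-q_{j-1}}\le p\,2^{-q_{j-1}}$. The trees therefore have total mass at most $2p$. The remaining mass goes on a point outside all groups. Every group has $\gamma\le\gamma_g\le2\gamma$. Every category $(g,v_1)$ has mass between $2p$ and $4p$, and so is interesting.

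\begin{lemma}\label{lem:regular}
For every $k$, the tree design is $a$-regular and its groups have VC dimension at most $d$.
\end{lemma}

\begin{proof}
Take two points in one copy. Either no group contains both, or every group containing the deeper one contains the other. A shattered set thus has at most one point in each copy, and it contains no point outside the trees.

Fix a group $g$. Let $\nu$ be the empirical measure of $m$ draws from $\cD_g$, minus $\cD_g$, and put $\rho=\sqrt{\kappa/(\gamma m)}$. Within one copy, let $B_j$ be the set of points of the level-$j$ node of $g$. For $j<k$, let $F_j\subseteq B_j$ be the set marked by the branch of $g$.

Consider any predictor, and let $j$ be the last level at which its branch visits a node of $g$. Inside $g$, it marks exactly $F_1,\dots,F_{j-1}$ and some subset of $B_j$. Its deviation in this copy is therefore at most
\begin{equation}\label{eq:onefree}
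\sum_{j<k}|\nu(F_j)|+\max_{j\le k}U_j,\qquad U_j=\sum_{x\in B_j}|\nu(x)|.
\end{equation}
Variance bounds give $\E|\nu(F_j)|\le\rho/\sqrt{q_j}$ and $\E U_j\le\rho$. Replacing a draw $x_i$ by $x_i'$ changes $U_j$ by at most $(B_j(x_i)+B_j(x_i'))/m$. The Efron--Stein inequality then gives $\operatorname{Var}U_j\le2\rho^2/q_j$. Now use $\max_jU_j\le\rho+\sum_j|U_j-\E U_j|$ and $q_j\ge2^{j-1}$. The mean of \eqref{eq:onefree} is at most
\[
\rho+(1+\sqrt2)\rho\sum_jq_j^{-1/2}\le10\rho .
\]
Adding the $d$ copies and the point $o_1$, we find
\[
\E\sup_h|\nu(f_{h,v_1})|\le10d\rho+\frac1{\sqrt m}=\frac{\sqrt a/100+1}{\sqrt m}\le\frac1{50}\sqrt{\frac am}.
\]
The deviations for $v_0$ have the same magnitudes, and those for other values vanish. Markov's inequality gives regularity.
\end{proof}

On a fixed group, a predictor can adapt to the sample at only one level. When the group varies too, it can adapt at all $k$ levels.

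\begin{lemma}\label{lem:hard}
If $q_k\le A/(192\epsilon)$, every valid estimator for the tree design uses more than $dAk^2/(384^2p\epsilon^2)$ examples.
\end{lemma}

\begin{proof}
Suppose that $N$ is at most this number. Give each tree point $x$ an independent uniform sign $\omega_x$. At level $j$, let its label have mean $(1+\omega_xb_j)/2$, where $b_j=192\epsilon q_j/(kA)\le1$. All other labels are fair coins. Draw a sample $S$ of size $N$. Then draw $\omega'$ from the posterior given $S$, conditionally independently of $\omega$.

Given the inputs, only the labels at $x$ carry information about $\omega_x$. Hence
\[
I(\omega_x;S)\le N\frac{\kappa}{q_j^2}b_j^2=\frac{192^2Np\epsilon^2}{dAk^2}\le\frac14 .
\]
By Pinsker's inequality, $\bar\omega_x=\E[\omega_x\mid S]$ satisfies $\E\bar\omega_x^2\le1/2$. Call $x$ \emph{split} if $\omega_x=1$ and $\omega_x'=-1$. This has probability $(1-\E\bar\omega_x^2)/4\ge1/8$.

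In each copy, build a branch by letting $T_j$ index the split points of the current node. That node is determined by the signs at earlier levels. The law of $(\omega,\omega')$ is invariant under permutations of the level-$j$ points, since these have equal masses and equal $b_j$. It follows that $\E|T_j|/q_j\ge1/8$. Let $Z\in[0,1]$ be the average of $|T_j|/q_j$ over all $dk$ visited nodes. Then $\E Z\ge1/8$, so $\Pr[Z\ge1/16]\ge1/16$.

Let $g$ and $h$ be the group and predictor of these branches. The values of $P(gf_{h,v_1}y)$ under $\omega$ and $\omega'$ differ by
\[
\sum_{\text{copies}}\ \sum_{j}|T_j|\frac{\kappa}{q_j^2}b_j=192\,\epsilon pZ .
\]
The category has mass at most $4p$. When $Z\ge1/16$, its two calibration errors thus differ by at least $3\epsilon$, and the estimator fails for $\omega$ or for $\omega'$. The pairs $(\omega,S)$ and $(\omega',S)$ have the same law. The average failure probability is therefore at least $1/32>\delta$.
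\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

\paragraph{The logarithmic terms.}
Let $n\ge1$ and $64\le K\le1/(4p)$ be integers. Take a point $o_0$ of mass $\gamma$, together with $n$ blocks of $K$ points, each point of mass $2p/n$. The remaining mass lies outside all groups. A word $w\in[K]^n$ selects a set $B_w$ with one point in each block, so that $PB_w=2p$.

A Hamming ball of radius $n/2$ contains at most $2^nK^{n/2}$ words. There is thus a code $\mathcal C$ with pairwise distances at least $n/2$ and $|\mathcal C|\ge(K/4)^{n/2}\ge K^{n/3}$. Let $\cD_0$ have fair labels. Let $\cD_w$ have label mean $\frac12+6\epsilon$ on $B_w$ and $\frac12$ elsewhere. Then $\mathrm{KL}(\cD_w\|\cD_0)\le288p\epsilon^2$.

Under $\cD_w$ with $w\in\mathcal C$, the set of every other codeword has label mean at most $\frac12+3\epsilon$. Estimates of all these means to within $\epsilon$ therefore identify $w$, and they also distinguish $\cD_w$ from $\cD_0$. The inequalities of Fano and Bretagnolle--Huber give
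\[
288Np\epsilon^2\ge\max\left\{(1-\delta)\log|\mathcal C|-\log2,\ \log\tfrac1{4\delta}\right\}
=\Omega\big(n\log K+\log\tfrac1\delta\big).
\]
We make the sets $B_w$ interesting categories in two ways.

First, use the groups $\{o_0\}\cup B_w$ and one predictor, equal to $v_0$ at $o_0$ and to $v_1$ elsewhere. There are $K^n$ groups, of VC dimension at most $n$. The choice $n=d$, $K=\lfloor1/(4p)\rfloor$ forces the term $d\log(1/p)$. The choice $K=64$, $n=\lfloor\log_{64}n_\cG\rfloor$ forces $\log n_\cG$. A single one of the groups suffices to force $\log(1/\delta)$.

Second, take $K=64$ and $n=\lfloor\log_{64}(|\cY|/2)\rfloor$. Use one group, consisting of $o_0$ and all the blocks. Its mass is $\gamma+128p\le2\gamma$. For each $w$, use a predictor that takes one value on $B_w$ and another off it, with no value shared between predictors. This forces $\log|\cY|$.

If one of these choices gives $n=0$, the corresponding term is $O(\log(1/\delta))$ and needs no design. In both constructions each class $\{f_{h,v}:h\in\cH\}$ has at most one nonzero member. Chebyshev's inequality then gives $a$-regularity.

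\paragraph{The ERM term in (a).}
Use the tree design with $k=d=1$, which has one group. Here $A\ge1$, so $q_1\le2A\le A/(192\epsilon)$. Lemma~\ref{lem:hard} gives $N=\Omega(a/(\psi p\epsilon^2))$.

\paragraph{The minimum in (b).}
This minimum is at most $10^6d\Lambda$, where $\Lambda=\min_k\{Ak^2+\log^{(k)}(1/\epsilon)\}$. If $A\le\sqrt\epsilon$, the choice $k=\log^*(1/\epsilon)$ shows that $\Lambda=O(1)$. The term $d\log(1/p)$ already covers this case.

Otherwise $q_1\le A/(192\epsilon)$, since $\epsilon\le10^{-5}$. Let $k$ be the largest index with $q_k\le A/(192\epsilon)$. Then $16^{q_k}=q_{k+1}>\epsilon^{-1/2}/192$, so $\log(1/\epsilon)\le17q_k$. Since $\log(17q_{j+1})\le17q_j$ for every $j$, induction gives
\[
\log^{(k)}(1/\epsilon)\le17q_1\le17(A+1).
\]
Thus $d\Lambda\le18dAk^2+17d$. Lemmas~\ref{lem:regular} and~\ref{lem:hard} force the first summand, and $d\log(1/p)$ covers the second. \qed

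\subsection{Proof of Theorem~\ref{thm:converse}}

Let $N$ be the right side of the claimed inequality. Fix $g$ and $v$, and let $\phi$ range over the functions $gf_{h,v}/P(gf_{h,v})$ for which $(g,v)$ is interesting. Then $0\le\phi\le1/p$ and $P\phi=1$. The variables $\sigma_i=2y_i-1$ are uniform signs independent of the inputs. Put
\[
R=\frac1N\E\sup_\phi\Big|\sum_{i\le N}\sigma_i\phi(x_i)\Big|.
\]
With probability at least $49/50$, multicalibration uniform convergence gives $|\sum_i\sigma_i\phi(x_i)|\le2\epsilon NP_N\phi$ for all $\phi$. By F1 and Markov's inequality, $\sup_\phi P_N\phi\le50(1+2R)$ with probability at least $49/50$. Hence F2 yields
\[
R\le600\epsilon(1+2R)+\frac{6}{Np},\qquad\text{and so}\qquad R\le1212\epsilon .
\]

Let $\Psi(m)=\E\sup_\phi|\sum_{i\le m}\sigma_i\phi(x_i)|$ for draws from $\cD_g$. It is nondecreasing and subadditive, and $\E\Psi(N_g)=NR$. Put $m_0=\lfloor N\gamma_g\rfloor\ge N\gamma_g/2$. The binomial variable $N_g$ is at least $m_0$ with probability at least $1/2$, so $\Psi(m_0)\le2NR$. For $m\ge m_0$, F1 bounds the expected largest relative error in Definition~\ref{def:group} by
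\[
2\gamma_g\Psi(m)/m\le4\gamma_g\Psi(m_0)/m_0\le16R .
\]
Since $800R\le10^6\epsilon$, Markov's inequality gives $\mrel(10^6\epsilon,\psi)\le m_0\le N\gamma_g$. \qed

\section{Uniform Convergence from a Learning Guarantee}\label{app:learn}

We prove Theorem~\ref{thm:learn}. Write $C_0$ for its constant, which will be chosen large. Fix $g$ and $v$, let $Q$ be the distribution of $x$ under $\cD_g$, and take norms and inner products with respect to $Q$. Put
\[
\tau=\frac{\alpha}{C_0\log(2/\alpha)},\qquad J=\lceil\log_2(1/\tau)\rceil,\qquad m=\mlearn(\tau).
\]
Let $n$ be at least the bound in the theorem, so that $n\ge16m$.

Take a $\tau$-net of $\cF=\{f_{h,v}:h\in\cH\}$ from F4, and round its values down to multiples of $\tau$. The resulting class $\cF_0$ has $\log|\cF_0|\le Cd_\cH\log(2/\tau)$. Every member of either class is within $2\tau$ of the other class in $L_1(Q)$. The members of $\cF_0$ are constant on the cells of a finite partition. Let $\cV\subset L_2(Q)$ be the finite-dimensional space of functions constant on these cells.

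If $\E[2z-1\mid x]=\theta(x)$, the risk of $f$ is $\E z-\ip f\theta$. Moving the learner's output to a nearest member of $\cF_0$ thus gives $\hat f\in\cF_0$ with
\begin{equation}\label{eq:regret}
\max_{f\in\cF_0}\ip f\theta\le\E\ip{\hat f}\theta+5\tau\qquad\text{whenever }|\theta|\le1 .
\end{equation}

Call a random $\theta\in\cV$ \emph{admissible} if $|\theta|\le1$ and
\[
\E e^{n\ip\phi\theta}\le e^{n\|\phi\|_2^2}\qquad\text{for all }\phi\in\cV\text{ with }|\phi|\le1 .
\]
By Jensen's inequality, every conditional expectation of an admissible function is admissible.

\begin{lemma}\label{lem:posterior}
Every admissible $\theta$ satisfies $\E\max_{f\in\cF_0}\ip f\theta\le6J\tau$.
\end{lemma}

\begin{proof}
Given $\theta$, draw a sample $S$ of $m$ examples with $\E[2z-1\mid x]=\theta(x)$, and let $\theta'=\E[\theta\mid S]$. The learner sees only $S$, so $\E\ip{\hat f}\theta=\E\ip{\hat f}{\theta'}$. By \eqref{eq:regret},
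\[
\E\max_f\ip f\theta\le\E\max_f\ip f{\theta'}+5\tau .
\]

Comparison with fair labels gives $I(\theta;S)\le m\E\|\theta\|_2^2$. Consider $F=n\ip{\theta'/2}{\theta}-n\|\theta'/2\|_2^2$ as a function of $(\theta,S)$. Under the product of the two marginal laws, admissibility gives $\E e^F\le1$. Under the joint law, $\E\ip{\theta'}\theta=\E\|\theta'\|_2^2$. The Donsker--Varadhan inequality therefore yields
\[
\frac n4\E\|\theta'\|_2^2=\E F\le I(\theta;S)\le m\E\|\theta\|_2^2 .
\]
So $\theta'$ is admissible and $\E\|\theta'\|_2^2\le\frac14\E\|\theta\|_2^2$.

Perform this step $J$ times, each time on the previous posterior mean. The total loss is at most $5J\tau$. The last function has root mean square norm at most $2^{-J}\le\tau$, so it contributes at most $\tau$.
\end{proof}

Define the random element $\zeta\in\cV$ by $\ip\phi\zeta=\frac1n\sum_{i\le n}\sigma_i\phi(x_i)$, where $x_i\sim Q$. It takes finitely many values.

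\begin{lemma}\label{lem:dual}
$\E\max_{f\in\cF_0}\ip f\zeta\le40J\tau+(\log|\cF_0|)/n$.
\end{lemma}

\begin{proof}
For a family $\pi=(\pi_f)_{f\in\cF_0}$ in $\cV$, put
\[
\Phi(\pi)=\max_f\|f-\pi_f\|_1+\E\max_f\ip{\pi_f}\zeta .
\]
Both terms are nonnegative. Moreover, $\Phi(\pi)$ is the maximum of
\[
\sum_f\ip{f-\pi_f}{\phi_f}+\sum_f\ip{\pi_f}{\E[\mathbf 1_{W=f}\,\zeta]}
\]
over probability vectors $\mu$ on $\cF_0$, functions $\phi_f\in\cV$ with $|\phi_f|\le\mu_f$, and conditional laws of $W\in\cF_0$ given $\zeta$. These variables range over a compact polytope, and the expression is affine in them and affine in $\pi$. By the minimax theorem we may take the infimum over $\pi$ first. That infimum is $-\infty$ unless $\phi_f=\E[\mathbf 1_{W=f}\zeta]$ for all $f$. Hence $\inf\Phi=\sum_f\ip f{\phi_f}$ for some choice satisfying these equalities.

Toss an independent fair coin $b\in\{0,1\}$. Let $W'=W$ if $b=1$, and otherwise draw $W'$ independently from $\mu$. Put $\theta=\E[b\zeta\mid W']$. On the event $W'=f$ we have $\theta=\phi_f/(\Pr[W=f]+\mu_f)$, so $|\theta|\le1$. For $|\phi|\le1$, Jensen's inequality gives
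\[
\E e^{n\ip\phi\theta}\le\tfrac12+\tfrac12(Q\cosh\phi)^n\le e^{n\|\phi\|_2^2}.
\]
Thus $\theta$ is admissible, and Lemma~\ref{lem:posterior} gives $\inf\Phi=2\E\ip{W'}\theta\le12J\tau$.

Choose $\pi$ with $\Phi(\pi)\le13J\tau$. By F1, clipping each $\pi_f$ to $[0,1]$ does not increase $\Phi$, so we assume this has been done. Any $[0,1]$-valued $u$ satisfies $\E e^{nQ_nu}\le e^{2nQu}$. Applying this to the functions $|f-\pi_f|$ gives
\[
\E\max_fQ_n|f-\pi_f|\le2\Phi(\pi)+\frac{\log|\cF_0|}{n}.
\]
The lemma follows from $\ip f\zeta\le\ip{\pi_f}\zeta+Q_n|f-\pi_f|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $\nu=Q_n-Q$ and $\Delta=\max_{f\in\cF_0}\nu f-\min_{f\in\cF_0}\nu f$. By F1, Lemma~\ref{lem:dual} and the choices of $\tau$ and $n$, we have $\E\Delta\le C\alpha(\log C_0)/C_0$. Let $f_*$ have the smallest mean in $\cF_0$. For large $C_0$, Markov's inequality shows that, with probability at least $99/100$,
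\[
\Delta\le\alpha/4\qquad\text{and}\qquad|\nu f_*|\le200\sqrt{Qf_*/n}.
\]

For each fixed $f_0\in\cF_0$, the classes $\{(f-f_0)_+:f\in\cF\}$ and $\{(f_0-f)_+:f\in\cF\}$ have pseudo-dimension at most $d_\cH$. Apply F5 to them with threshold $\alpha/24\ge2\tau$ and relative error $1$, and take a union bound over $\cF_0$. Our $n$ suffices when $C_0$ is large. With probability at least $99/100$, we get $(Q+Q_n)|f-f_0|\le\alpha/4$ whenever $\|f-f_0\|_1\le2\tau$.

Suppose both events occur, and let $f\in\cF$ have $Qf\ge\psi$. Then $\alpha\le\beta Qf$ and $Qf_*\le Qf+2\tau\le2Qf$. Since $n\ge C_0/(\psi\beta^2)$,
\[
|\nu f|\le\frac\alpha4+\Delta+|\nu f_*|\le\frac\alpha2+200\sqrt{2/C_0}\;\beta\,Qf\le\beta\,Qf
\]
for large $C_0$. This is the required relative guarantee.
\end{proof}

\end{document}
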